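# Exact Learning of Ordered Tree Rules over Arbitrary Non-Recursive Background Programs via Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Uchida et al. showed that one rule over a background program on ordered trees is learnable from one positive example and membership queries, provided that single-edge facts identify the predicate symbols. They left open the cases of larger facts, variables with many ports, and predicate symbols with only one fact. We show that, for non-recursive backgrounds, the only obstacle in all three cases is ambiguity. Over every such background, every unambiguous rule is exactly learnable from one positive example with $n$ edges and $O(n^4)$ membership queries. The same bound holds for all rules if the oracle reports the number of matches. In contrast, we construct a fixed non-recursive primitive background, with one fact for each predicate symbol, over which ambiguous rules require $2^{n-2}-1$ membership, subset and equivalence queries.

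## 1. Introduction

A formal graph system [2] is a logic program whose terms are graph patterns. In a basic learning problem for such systems, a program $\Gamma$ is given as background knowledge and one further rule is unknown. The learner receives one tree generated by this rule and may ask about other trees.

Uchida et al. [1] solved this problem with $O(n^2)$ membership queries when $\Gamma$ is a primitive formal ordered tree system (pFOTS) program satisfying their predicate symbol identifiable (PSI) condition. Under these assumptions, the rule can be read from its smallest trees. Every variable shrinks to one edge, and the labels allowed on that edge reveal its predicate symbol. Sections 5 and 6 of [1] raise three cases in which this method breaks down: facts with several edges, variables with three or more ports, and predicate symbols with only one fact.

The difficulty is already present without recursion. The identity $\{a,aba\}\cdot b=a\cdot\{b,bab\}$ shows that a language need not even determine where the variables are.

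First, we give one learning algorithm for all non-recursive backgrounds, with no condition on facts or ports (Theorem 1). It uses *counting queries*, which return the number of ways in which the target rule matches a tree. For unambiguous rules these are ordinary membership queries (Corollary 1). The algorithm expands the example to a *largest* positive tree. Our main lemma states that $O(n^2)$ contexts built from this tree detect every linear dependence in the Hankel matrix of the target. This gives an exact weighted tree automaton in polynomial time, and a rule is then found without further queries.

Secondly, when the background defines only paths, we recover the rule itself in polynomial time (Theorem 2).

Finally, we show that membership queries cannot replace counting queries for ambiguous rules. There is a fixed non-recursive pFOTS program, with one fact for each predicate symbol, that forces exponentially many queries of all the types considered in [1] (Theorem 3). This answers the one-fact question of [1] in the negative. Under standard cryptographic assumptions, equivalence queries with arbitrary efficiently evaluable hypotheses do not help either (Theorem 4).

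For learning from one example, Matsumoto et al. [5] obtained a linear query bound for regular pattern languages, whose variables are unrestricted. Caulfield and Seshia [6] treated Cartesian products of concepts, where the boundaries between components are visible. Geilke and Zilles [7] learned typed patterns from positive data under structural conditions on the types. Shoudai et al. [8] identified entire graph clause systems in the limit under a finite context property.

Weighted word and tree automata are learnable from value queries together with *equivalence* queries [9]–[11]. We use their standard construction of an automaton from a Hankel matrix. Our contribution is that one positive example replaces all equivalence queries for the present targets. Derivatives by a monomial of maximum degree were used for noncommutative factorization in [12], where the black box evaluates a polynomial on matrices. Lemma 6 is an elementary relative of the distributivity of factor lattices in free algebras [13]. In Sect. 4, the idea of storing a state in the position where a word is cut comes from work of Lisovik and others on finite substitutions [14], [15].

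Section 2 gives the definitions. Section 3 presents the learning algorithms and Sect. 4 the lower bounds. Section 5 discusses the scope of the results.

## 2. Preliminaries

### 2.1 Term Tree Patterns and Background Programs

Trees are rooted and ordered, with vertex and edge labels from fixed finite alphabets. In a *term tree pattern* [3], a variable takes the place of the edges from a vertex, its *parent port*, to $k\ge1$ consecutive children, its *child ports*. All variables of a pattern are distinct.

A variable with $k$ child ports can be replaced by a tree that has at least one edge and $k$ marked leaves. The root is identified with the parent port, and the marked leaves are identified with the child ports from left to right. The ports keep their labels.

**Definition 1:** A *background program* $\Gamma$ is a finite set of clauses
$$p(t)\leftarrow p_1(x_1),\dots,p_l(x_l)\qquad(l\ge0).$$
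Here $t$ is a pattern with at least two vertices and $k(p)$ marked leaves, its variables are $x_1,\dots,x_l$, and $x_i$ has $k(p_i)$ child ports. A clause with $l=0$ is a *fact*. We write $L(\Gamma,p)$ for the set of marked trees derivable for $p$, and assume it is nonempty.

The program is *non-recursive* if the dependency graph of its predicate symbols is acyclic. Every $L(\Gamma,p)$ is then finite. It is a *path program* if every $L(\Gamma,p)$ consists of paths.

The pFOTS programs of [1] form a special case. There, every $k(p)$ is 1, every predicate symbol has a fact, every fact is a single edge, and all other heads have more than two vertices. Clauses of this form are called *primitive*.

**Definition 2:** A *rule over* $\Gamma$ is a clause $\alpha$ of the form $r(t)\leftarrow p_1(x_1),\dots,p_l(x_l)$, where $r$ is a new predicate symbol, $t$ is unmarked, and the $p_i$ occur in $\Gamma$. A *match* of a tree $T$ is a tuple in $\prod_iL(\Gamma,p_i)$ whose substitution into $t$ gives $T$. Let $\mathrm{cnt}_\alpha(T)$ be the number of matches, and let
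$$L(\alpha)=\{T\mid \mathrm{cnt}_\alpha(T)>0\}.$$
The rule is *unambiguous* if $\mathrm{cnt}_\alpha(T)\le1$ for all $T$.

### 2.2 Query Learning Model

We use Angluin's model [4]. The background $\Gamma$ is fixed, and constants in $O$-notation may depend on it. The learner receives a tree in $L(\alpha_*)$, where $\alpha_*$ is the unknown rule. It must output a rule $\alpha$ with $L(\alpha)=L(\alpha_*)$.

- A *membership query* asks whether $T\in L(\alpha_*)$.
- A *counting query* $\mathbf{CQ}(T)$ returns $\mathrm{cnt}_{\alpha_*}(T)$.
- A *subset query* or an *equivalence query* presents a rule $\alpha$ and asks whether $L(\alpha)\subseteq L(\alpha_*)$ or $L(\alpha)=L(\alpha_*)$, respectively. A negative answer comes with a counterexample.

### 2.3 Rules as Polynomials

All positive trees have the same root label, so we consider only the forest below the root. We encode forests as binary *terms*. The empty forest is the constant $\mathit{nil}$. A nonempty forest is $\gamma(S_1,S_2)$, where $\gamma$ records the labels of the first edge and of its lower vertex, $S_1$ is the forest below that vertex, and $S_2$ is the rest of the forest.

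Terms may contain holes, which are ordered from left to right. The *size* $|S|$ counts symbols but not holes. A tree with $n$ edges thus has size $2n+1$. If neither of two positions is above the other, they are *disjoint*, and one is to the left of the other.

A *context* is a term with one hole $\square$. Contexts form a free monoid under $cc'=c[c']$, so we may speak of their prefixes. Let $\delta(c)$ be the depth of the hole. Both $|c|$ and $\delta(c)$ are additive, and both are positive unless $c=\square$.

A *polynomial* is a finite rational linear combination of terms with the same number of holes. We write $f(S)$ for the coefficient of a term $S$, and call $S$ a *monomial* of $f$ if $f(S)\ne0$. The *degree* is the largest size of a monomial, with $\deg0=-\infty$. Monomials of that size are *top monomials*. Substitution into holes extends multilinearly to polynomials.

Let $\Gamma$ be non-recursive. A variable with $k$ child ports is an operation on $k+1$ forests, namely those below its child ports and the forest of its following siblings. It is represented by the sum of the corresponding terms with $k+1$ holes, one for each allowed substitution. An ordinary edge is represented by $\gamma(\square,\square)$, and the empty forest by $\mathit{nil}$.

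The target rule thereby becomes an *expression tree*. Each of its nodes $j$ carries a nonzero polynomial $f_j$ with nonnegative coefficients. There is a constant $C\ge2$ such that all monomials of all $f_j$ have size between 1 and $C$, and every node has at most $C$ children. If $i_1,\dots,i_k$ are the children of $j$, let
$$F_j=f_j[F_{i_1},\dots,F_{i_k}],\qquad D_j=\deg F_j.$$
The polynomial $P=F_{\mathrm{root}}$ satisfies $P(T)=\mathrm{cnt}_{\alpha_*}(T)$.

A *parse* of $T$ is a choice of one monomial at every node that produces $T$. If the positive example has $n$ edges, the expression has at most $2n+1$ nodes, and $\deg P\le C(2n+1)$. We use "node" for the unknown expression and "position" for terms.

## 3. Exact Learning of Tree Languages with Non-Recursive Background Programs via Queries

Our strategy is as follows.

1. Expand the positive example to a positive term $T_{\max}$ of maximum size.
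2. Construct a set of test contexts from $T_{\max}$.
3. Use these contexts to compute a weighted tree automaton for $P$.
4. Find a rule that agrees with the automaton.

### 3.1 Algorithm for Finding Maximum Positive Example

An *expansion* changes $c[m[S_1,\dots,S_k]]$ into $c[m'[S_1,\dots,S_k]]$, where $m$ and $m'$ have $k$ holes and $1\le|m|<|m'|\le C$.

```
Procedure 1  EXPANSION
Input: a positive term T.
1: while some expansion T' of T has CQ(T') > 0 do T := T';
2: output T;
```

**Lemma 1:** Procedure 1 finds a top monomial $T_{\max}$ of $P$ with $O(n^2)$ queries.

*Proof.* If $T$ is positive and $|T|<\deg P$, a parse of $T$ uses a non-top monomial at some node. Replacing it by a top monomial gives a positive expansion. There are $O(n)$ rounds, each with $O(n)$ possible expansions. □

For the analysis, fix a parse of $T_{\max}$. It uses a top monomial at every node. Hence node $j$ produces a top monomial $T_j$ of $F_j$, located at some position $v_j$ of $T_{\max}$.

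If $j'$ is $j$ or a descendant of $j$, let $c_{j,j'}$ be the context obtained from $T_j$ by replacing the subterm at $v_{j'}$ with a hole.

### 3.2 Test Contexts

Put $\beta=C^{3C+1}$ and $K=2^\beta\beta C$.

**Definition 3:** Let $v$ be a position of $T_{\max}$. A context is *local at* $v$ if it is obtained from a term of size at most $K$ by filling all its holes but one with subterms of $T_{\max}$ rooted at most $K$ steps below $v$. The set $\mathcal V$ of *test contexts* consists of all products
$$T_{\max}[v\leftarrow\square]\;e'\,e,$$
where $v$ is any position, $e'$ is local at $v$, and $e$ is local at some position.

There are $O(1)$ local contexts at each position. Thus $\mathcal V$ has $O(n^2)$ elements, each of size $O(n)$.

Call a polynomial of contexts *bounded at node* $j$ if the following holds. There is a list $j_1,\dots,j_r$ of at most $\beta$ nodes, each at most $\beta$ steps below $j$, such that the polynomial is a linear combination of expressions
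$$m[F_{j_1},\dots,F_{j_a},\square,F_{j_b},\dots,F_{j_r}],\qquad |m|\le\beta,\quad 0\le a<b\le r+1. \tag{1}$$
The arguments to the left of the hole form an initial segment of the list, and those to the right form a final segment.

**Lemma 2:** If $z\ne0$ is bounded at $j$, then $z$ has a top monomial that is local at $v_j$.

*Proof.* Start with the size bound $\beta'=\beta$. While some listed node has $D_{j_l}\le\beta'$, expand $F_{j_l}$ into its monomials, delete the node from the list, and double $\beta'$. This preserves the form (1), with $\beta'$ in place of $\beta$. At the end, $\beta'\le K$ and all remaining $D_{j_l}$ exceed $\beta'$.

Collect the expressions having the same pair $(m,a)$, which determines $b$. Among those with nonzero coefficient, choose one of largest degree. Put
$$c=m[T_{j_1},\dots,T_{j_a},\square,T_{j_b},\dots,T_{j_r}].$$
This context is local at $v_j$. It suffices to show that it does not cancel.

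Suppose that $c=m'[S_1,\dots,S_{a'},\square,S_{b'},\dots,S_r]$, where $(m',a')$ also has nonzero coefficient and each $S_l$ is a monomial of $F_{j_l}$. By the choice of degree, $|S_l|=D_{j_l}$ for each argument.

Assume that the first $l-1$ left arguments occupy the same positions in both decompositions. If both have an $l$-th left argument, these have equal size, so their positions are equal or disjoint. If the positions are disjoint, consider the argument further left. If only one decomposition has an $l$-th left argument, consider that argument.

In either case, the argument considered is disjoint from the hole and from all arguments of the other decomposition. It therefore lies inside $m$ or $m'$, although its size exceeds $\beta'$. This is impossible.

Thus all left arguments coincide, and by symmetry so do all right arguments. The two decompositions are the same, and $z(c)\ne0$. □

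The *row* of a term $S$ without holes is the polynomial of contexts given by $Z_S(c)=P(c[S])$. Fix a finite linear combination $Z=\sum_S\lambda_SZ_S$, and define
$$z_j(c)=\sum_S\lambda_SF_j(c[S]).$$
Then $Z=z_{\mathrm{root}}$. For a child $i$ of $j$, let $g_i$ be the polynomial of contexts obtained from $f_j[F_{i_1},\dots,F_{i_k}]$ by putting $\square$ in place of $F_i$. Its monomials satisfy $\delta\le C$, and $c_{j,i}$ is one of its top monomials.

**Lemma 3:** For each node $j$, the following hold.

1. We have
$$z_j=h_j+\sum_{i\text{ child of }j}g_iz_i, \tag{2}$$
where all monomials of $h_j$ satisfy $\delta<C$. Moreover, $h_j$ lies in a space of dimension $O(1)$ that is independent of the $\lambda_S$.
2. For $d<3C$, the part of $z_j$ supported on contexts with $\delta=d$ is bounded at $j$.
3. Every linear combination of polynomials $c\mapsto g_i(ce_1)$, with $i$ a child of $j$ and $e_1\ne\square$, is bounded at $j$.

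*Proof.* We use one observation three times. Cut a term with holes at a symbol position, replacing the subterm there by $\square$. The removed holes are consecutive. Hence the surviving holes form an initial segment to the left of the cut and a final segment to its right, as in (1).

For statement 1, consider a parse of $c[S]$ from node $j$. If the root of $S$ is produced by a child $i$ or by a descendant of $i$, the parse contributes to $g_iz_i$. Otherwise the root of $S$ is a symbol of the monomial chosen at $j$. Cut that monomial there. The part below the cut contributes only a scalar, and the part above has $\delta<C$. There are $O(1)$ choices of monomial and cut.

For statement 2, write $F_j=f[F_{j_1},\dots,F_{j_r}]$, where the $j_l$ are the descendants of $j$ at distance exactly $d+1$. Both $r$ and $\deg f$ are at most $C^{d+2}\le\beta$. All holes in monomials of $f$ have depth at least $d+1$. A position of depth $d$ is therefore a symbol position of such a monomial, and we cut there.

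For statement 3, cut each monomial of $f_j$ at the position $\delta(e_1)$ steps above the hole belonging to $i$, if that position exists. The part below the cut again contributes only a scalar. □

Call a node $i$ *heavy* if $D_i>C$.

**Lemma 4:** Let $i$ and $i'$ be distinct heavy children of one node. No top monomial of $g_i$ is a prefix of a monomial of $g_{i'}$.

*Proof.* By symmetry, let $i'$ be to the right of $i$. Let $s$ be the sum of $D_l$ over the siblings $l$ to the right of $i'$. A top monomial of $g_i$ has at least $D_{i'}+s$ symbols to the right of its hole. A monomial of $g_{i'}$ has at most $C+s$. This number cannot decrease when a context $c$ is extended to $cc'$. □

The next lemma is the main step.

**Lemma 5:** Every nonzero linear combination $Z$ of rows is nonzero on some context in $\mathcal V$.

*Proof.* If all monomials of $Z$ have $\delta<2C$, apply Lemmas 3(2) and 2 at the root. The resulting local context belongs to $\mathcal V$.

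Otherwise, choose a node $j^*$ such that $z_{j^*}$ has a monomial with $\delta\ge2C$, but no child of $j^*$ has this property. By (2), all monomials of $z_{j^*}$ have $\delta<3C$. Lemmas 3(2) and 2 give a local context $e$ with
$$\delta(e)\ge2C,\qquad z_{j^*}(e)\ne0.$$
For every node $j$, define $y_j(c)=z_j(ce)$. Then $y_{j^*}\ne0$.

We evaluate (2) at $ce$. The term $h_j$ vanishes there. If a child $i$ is not heavy, all monomials of $z_i$ have size less than $C$. Then $y_i=0$, and $g_iz_i$ also vanishes at $ce$. For a heavy child, we separate the factorizations of $ce$ according to whether the first factor extends beyond $c$. This gives
$$y_j=p_j+\sum_{i\text{ heavy}}g_iy_i,\qquad
p_j(c)=\sum_{i\text{ heavy}}\ \sum_{\substack{e=e_1e_2\\ e_1\ne\square}}g_i(ce_1)\,z_i(e_2), \tag{3}$$
where $i$ ranges over children of $j$. By Lemma 3(3), $p_j$ is bounded at $j$.

We prove two claims by induction from the leaves.

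- (a) If $y_i\ne0$ for a child $i$ of $j$, then $y_j\ne0$.
- (b) If $y_j\ne0$, it has a top monomial $c_{j,j'}e'$ with $e'$ local at $v_{j'}$.

Let $d$ be the maximum of $\deg g_i+\deg y_i$ over the children with $y_i\ne0$. Put $d=-\infty$ if there are none.

If $\deg p_j>d$, then $y_j$ is nonzero and has the same top monomials as $p_j$. Lemma 2 gives (b) with $j'=j$. If $p_j=0$ and $d=-\infty$, both claims are vacuous.

In the remaining case, $d$ is finite and $\deg p_j\le d$. Choose a child $i$ attaining $d$. Let $u$ be the top monomial of $y_i$ supplied by induction, and let $c=c_{j,i}$. We evaluate each part of (3) at $cu$, which has size $d$.

- A contribution to $(g_iy_i)(cu)$ must use top monomials of both factors. A prefix of $cu$ is determined by its size, so $(g_iy_i)(cu)=g_i(c)y_i(u)\ne0$.
- For $i'\ne i$, a contribution to $(g_{i'}y_{i'})(cu)$ must use a top monomial $c'$ of $g_{i'}$. Both $c$ and $c'$ are then prefixes of $cu$, so one is a prefix of the other. This contradicts Lemma 4.
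- A contribution to $p_j(cu)$ requires $cue_1$ to be a monomial of $g_{i'}$, for some heavy $i'$ and some $e_1\ne\square$. For $i'=i$ its size is too large. For $i'\ne i$ this contradicts Lemma 4.

Hence $y_j(cu)\ne0$. Since $\deg y_j\le d$, the context $cu$ is a top monomial of $y_j$, and it has the required form. This proves both claims.

By (a), $y_{\mathrm{root}}\ne0$. By (b), $Z(c_{\mathrm{root},j'}e'e)\ne0$ for some $j'$ and some $e'$ local at $v_{j'}$. This context belongs to $\mathcal V$. □

### 3.3 Learning Algorithm Given Arbitrary Non-Recursive Background Program

A *weighted tree automaton* consists of a vector $\mu(\mathit{nil})\in\mathbb Q^d$, a bilinear map $\mu_\gamma$ for each binary symbol, and a linear output map. It evaluates a term by $\mu(\gamma(S_1,S_2))=\mu_\gamma(\mu(S_1),\mu(S_2))$ and then applies the output map.

For a set $B$ of terms, let $\mathrm{Ext}(B)$ consist of $\mathit{nil}$ and all $\gamma(S_1,S_2)$ with $S_1,S_2\in B$. Let $\mathrm{row}(S)$ be the restriction of $Z_S$ to $\mathcal V$. It is obtained with $|\mathcal V|$ queries and then stored.

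```
Algorithm 2  LEARNING
Input: a positive term T.
1: T_max := EXPANSION(T), and construct the test contexts;
2: B := empty set;
3: while some S in Ext(B) has row(S) outside span{row(b) | b in B} do
4:     add S to B;
5: for each S in Ext(B), solve row(S) = sum over b in B of a(S,b) row(b);
6: construct the weighted tree automaton with coefficients a(S,b);
7: output a rule whose match counts agree with this automaton;
```

**Theorem 1:** Let $\Gamma$ be any fixed non-recursive background program. Every rule $\alpha_*$ over $\Gamma$ is exactly identified from one positive example with $n$ edges and $O(n^4)$ counting queries, each of size $O(n)$. Lines 1–6 of Algorithm 2 make all the queries, run in polynomial time, and produce a weighted tree automaton computing $\mathrm{cnt}_{\alpha_*}$.

*Proof.* By (2), each row is a linear function of the $O(n)$ polynomials $h_j$, each of which lies in a fixed space of dimension $O(1)$. The rows therefore span a space of dimension $O(n)$, and $|B|=O(n)$. We query $O(n^2)$ rows on $O(n^2)$ contexts.

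Every term in $B$ has a nonzero row, so it is a subterm of a positive term. All queries thus have size $O(n)$. All answers have $O(n)$ bits, so the linear algebra takes polynomial time.

By Lemma 5, the equations in line 5 hold on *all* contexts:
$$Z_S=\sum_{b\in B}a(S,b)Z_b\qquad(S\in\mathrm{Ext}(B)). \tag{4}$$
Define the automaton on $\mathbb Q^B$ by
$$\mu(\mathit{nil})_b=a(\mathit{nil},b),\qquad
\mu_\gamma(\xi,\eta)_b=\sum_{b_1,b_2\in B}\xi_{b_1}\eta_{b_2}\,a(\gamma(b_1,b_2),b).$$
We claim that $Z_S=\sum_b\mu(S)_bZ_b$ for every term $S$. For $S=\mathit{nil}$ this is (4). For $S=\gamma(S_1,S_2)$, two applications of the induction hypothesis give
$$P(c[S])=\sum_{b_1,b_2}\mu(S_1)_{b_1}\mu(S_2)_{b_2}\,P(c[\gamma(b_1,b_2)]),$$
and (4) completes the step. Taking $c=\square$ shows that the output map $\xi\mapsto\sum_b\xi_bP(b)$ computes $P$.

The head of $\alpha_*$ has at most $n+1$ vertices. Line 7 enumerates the finitely many rules of at most this size. It compares each with the automaton on all terms of size at most $C(2n+1)$, beyond which all their counts vanish. This finds an equivalent rule without queries. □

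**Corollary 1:** Over any fixed non-recursive background program, every unambiguous rule is exactly identified from one positive example with $n$ edges and $O(n^4)$ membership queries.

### 3.4 Learning Algorithm Given Path Program

We now replace the enumeration in line 7 by a polynomial-time procedure for path programs. In this subsection, polynomials are linear combinations of words. The *length distribution* of a polynomial records the sum of its coefficients at each length. We call $Q$ a *left divisor* of $P$ if $P=QR$ for a polynomial $R$.

**Lemma 6:** Let $Q$ and $Q'$ be left divisors of $P\ne0$ with nonnegative coefficients and the same length distribution. Then $Q=Q'$.

*Proof.* Write $QR=Q'R'$, and suppose that $E=Q-Q'\ne0$. Then $ER=Q'(R'-R)$ and $\deg E\le\deg Q'$. Choose a top monomial $ww'$ of $R$, split so that $|w|=\deg Q'-\deg E$. Comparing coefficients of top degree gives
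$$E(u)\,R(ww')=Q'(uw)\,(R'-R)(w')\qquad(|u|=\deg E).$$
Since $Q'$ is nonnegative, the nonzero top coefficients of $E$ all have the same sign. Their sum is nonzero, contrary to the equality of the length distributions. □

**Theorem 2:** If $\Gamma$ is a non-recursive path program, the rules in Theorem 1 and Corollary 1 can be found in polynomial time.

*Proof.* Cut the head of $\alpha_*$ into chains at its root and branching vertices. Substitution only lengthens these chains, so the number of matches is a product over the chains.

Consider one chain, and read each pair of an edge label and its lower vertex label as a letter. Fix the other chains as in the positive example. We then have a counting oracle for a positive multiple $P$ of a product of at most $n$ polynomials from a fixed finite set $\mathcal F$. Lines 1–6 of Algorithm 2 give a weighted word automaton for $P$. It remains to factor $P$ over $\mathcal F$, up to a scalar.

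We first show how to test whether a product $Q$ of members of $\mathcal F$ is a left divisor. Put $(\partial_wR)(u)=R(wu)$. If $P=QR$ and $w$ is a top monomial of $Q$, then
$$\partial_wP=(Q(w)+M)R,\qquad M=\sum_{w=w_1w_2,\ w_2\ne\varepsilon}Q(w_1)\,\partial_{w_2}.$$
The operator $M$ lowers the degree. Hence the only candidate is
$$R=\sum_{k=0}^{\deg P}(-1)^kQ(w)^{-k-1}M^k\partial_wP.$$
Derivatives change only the initial vector of a weighted word automaton, so we obtain an automaton for $R$ in polynomial time. We then test $P=QR$, using the fact that equivalence of word automata with rational weights is decidable in polynomial time [16].

Now start from $Q=1$ and, for $n$ rounds, extend each stored product by each member of $\mathcal F$. Keep only left divisors, and keep only one for each vector recording how often the members are used. There are at most $(n+1)^{|\mathcal F|}$ such vectors.

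The vector determines the length distribution. By Lemma 6, every discarded left divisor equals the one retained. Every prefix product of the true factorization is therefore reached, and we find a product whose quotient is constant. These products, one for each chain, give a rule for $L(\alpha_*)$. □

## 4. Hardness of Learning with Background pFOTS Programs Having One Fact for Each Predicate Symbol

In this section all trees are paths with a single vertex label, apart from the markers for ports. We identify them with words of edge labels.

Let a finite family of finite sets of nonempty words be given, each containing exactly one word of length one. Such a family is defined by a non-recursive path pFOTS program with one fact for each predicate symbol, as follows.

- For each letter $b$, introduce a predicate symbol $e_b$ whose only clause is the fact $b$.
- For each set, introduce a predicate symbol whose fact is its one-letter word.
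- For each longer word $wb$ in that set, add a clause whose head is the path $w$ followed by a variable $x$, and whose body is $e_b(x)$.

### 4.1 Simulation of Transducers

A *transducer* $\mathcal T$ has a finite state set $Q$, initial states $Q_0$, final states $Q_1$, and finitely many transitions $(p,c,y,q)$. Such a transition reads a symbol $c\in\Delta$ and writes a nonempty word $y\in\Omega^+$. Let $\mathcal T(x)$ be the set of outputs of accepting runs on $x$.

**Lemma 7:** For every $s\ge1$ there are an integer $m$ and disjoint sets $Q,U,W\subseteq\{0,\dots,m\}$ with the following properties.

1. $|Q|=s$, $Q\subseteq[m/3,2m/3]$, $0\in U$ and $m\in W$.
2. Every integer $d$ with $0<|d|\le2m/3$ belongs to $X-Y$ for all $X,Y\in\{U,W\}$.

*Proof.* Take $m$ large and fix $Q$ as in condition 1. Put $0$ in $U$ and $m$ in $W$. Put each remaining integer in $U$ or $W$ independently, with equal probabilities.

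For a given $d$, more than $m/3$ pairs have difference $d$, and these pairs form a union of paths. At least $m/6-s-2$ of them can therefore be chosen pairwise disjoint and avoiding $Q\cup\{0,m\}$. Each lies in $X\times Y$ with probability $1/4$. The total failure probability is at most $8m(3/4)^{m/6-s-2}$, which is less than 1 for large $m$. □

Identify the states of $\mathcal T$ with $Q$. Take new letters $a,\#,\vdash,\dashv$. For $y=b_1\cdots b_l\in\Omega^+$, put
$$\kappa(y)=b_1b_1\#^mb_2b_2\#^m\cdots\#^mb_lb_l,\qquad
\mathrm{code}(y)={\vdash}\,\#^m\kappa(y)\#^m\,{\dashv}.$$
A *kernel* is the letter $a$, or a word $\kappa(y)$ where $y$ is the output of a transition. For a kernel $k$, write $[p,k,q]=\#^{m-p}k\#^q$. Define the finite sets
$$\begin{aligned}
N&=\{[p,k,q]\mid k\text{ a kernel},\ p,q\in U\cup W,\ (p,q)\notin U\times W\},\\
X_c&=N\cup\{[p,\kappa(y),q]\mid(p,c,y,q)\text{ a transition}\},\\
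X_\vdash&=\{{\vdash}\,\#^q\mid q\in U\cup Q_0\},\qquad
X_\dashv=\{\#^{m-p}\,{\dashv}\mid p\in W\cup Q_1\}.
\end{aligned}$$
The only one-letter words of $X_c$, $X_\vdash$ and $X_\dashv$ are $a=[m,a,0]$, $\vdash$ and $\dashv$, respectively. Let $\Gamma_{\mathcal T}$ be the pFOTS program defining these sets.

For $x\in\Delta^n$ with $n\ge1$, let $\alpha_x$ be the primitive rule with language $X_\vdash X_{x_1}\cdots X_{x_n}X_\dashv$. Put
$$B_n=\{{\vdash}\,\#^q\mid q\in U\}\;N^n\;\{\#^{m-p}\,{\dashv}\mid p\in W\}.$$

**Lemma 8:** The set $B_n$ contains no code word, and
$$L(\alpha_x)=B_n\cup\{\mathrm{code}(y)\mid y\in\mathcal T(x)\}.$$

*Proof.* A match consists of $n$ kernels and numbers $q_0,p_1,q_1,\dots,p_n,q_n,p_{n+1}$. The junction between factors $t$ and $t+1$ carries $m+d_t$ letters $\#$, where $d_t=q_t-p_{t+1}$. The resulting word depends only on the kernels and the differences $d_t$. Call a factor *special* if its numbers lie in $Q$.

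Suppose first that all $d_t$ are zero. If $q_0\in U$, the definition of $N$ forces all later numbers into $U$, which is impossible for $p_{n+1}$. Hence $q_0\in Q_0$, and all factors are special. They describe an accepting run on $x$, and the word is the code of its output. Conversely, every accepting run gives such a match.

A code word does not contain $a$. Its maximal blocks of $\#$ have length $m$, and it has no three consecutive letters other than $\#$. Thus every match of a code word has all $d_t=0$. In particular, no code word lies in $B_n$.

Suppose now that some $d_t\ne0$. We show that the word lies in $B_n$. Assign a class $U$ or $W$ to every number, leaving numbers outside $Q$ in their own classes. Treat each maximal run of consecutive special factors as follows.

- If it does not contain the last factor, assign $U$ throughout.
- If it contains the last factor but not the first, assign $W$ throughout.
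- If it contains all factors, choose $t$ with $d_t\ne0$. Assign $U$ through factor $t$ and $W$ afterwards.

Consider a junction having a number in $Q$. It satisfies $|d_t|\le2m/3$, and if $d_t=0$, both its numbers have received the same class. By Lemma 7, we can replace the two numbers by members of their assigned classes with the same difference.

After these replacements, $q_0\in U$, $p_{n+1}\in W$, and every middle factor lies in $N$. The word is unchanged, so it belongs to $B_n$. The inclusion $B_n\subseteq L(\alpha_x)$ is immediate. □

### 4.2 Lower Bounds

**Theorem 3:** There is a fixed non-recursive path pFOTS program, with exactly one fact for each predicate symbol, having the following property. For every $n\ge1$, there is a positive example with $n+2$ edges from which every deterministic learner needs at least $2^n-1$ membership, subset and equivalence queries in the worst case.

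*Proof.* Let $\mathcal T$ be the identity transducer on $\{0,1\}$. By Lemma 8,
$$L(\alpha_x)=B_n\cup\{\mathrm{code}(x)\}.$$
These $2^n$ languages are distinct, and all contain ${\vdash}\,a^n\,{\dashv}$.

We first check that no rule over $\Gamma_{\mathcal T}$ defines $B_n$. Its language would be a product of single letters and sets $X_c,X_\vdash,X_\dashv$. The unique shortest word of $B_n$ is ${\vdash}\,a^n\,{\dashv}$. Hence there are $n+2$ factors: the first is $\vdash$ or $X_\vdash$, the last is $\dashv$ or $X_\dashv$, and each middle one is $a$ or some $X_c$.

Since $B_n$ has a word without $a$, all middle factors are sets $X_c$. Since $U$ and $W$ each have at least two elements, $B_n$ has words with more than $m$ letters $\#$ directly after $\vdash$, and likewise directly before $\dashv$. Thus the outer factors are $X_\vdash$ and $X_\dashv$. The product is then some $L(\alpha_x)$, which contains a code word and so differs from $B_n$.

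An adversary answers every query as if the target were $B_n$. By the preceding argument, every equivalence query receives a counterexample. Affirmative answers and counterexamples in $B_n$ are valid for every $\alpha_x$. Any other answer asserts that one particular tree is negative, and is invalid for at most one $x$. After fewer than $2^n-1$ queries, two distinct targets remain. □

Angluin and Kharitonov [17] proved that nondeterministic finite automata (NFAs) are not polynomially predictable with membership queries. Their assumption is the intractability of any one of three problems: inverting RSA, factoring Blum integers, or recognizing quadratic residues modulo a composite.

**Theorem 4:** Under this assumption, there is a fixed program of the kind in Theorem 3 over which primitive rules cannot be learned in polynomial time from one positive example and membership and equivalence queries. This holds for every hypothesis class that can be evaluated in polynomial time.

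*Proof.* Fix an NFA over $\{0,1\}$ with states $0,\dots,s-1$ and initial state 0, and an input length $h\ge1$. Unroll it into transition sets $E_1,\dots,E_h$. In the last layer, redirect transitions into final states to state 0, and delete the others. The NFA accepts $u\in\{0,1\}^h$ exactly when there are transitions $(q_{t-1},u_t,q_t)\in E_t$ with $q_0=q_h=0$.

For each layer $t$, list all $2s^2$ triples $(q,b,q')$. For each triple, write a *slot* of length $2s+1$:
$$\nu\ \ominus^{q}\ \odot^{\,s-1-q}\ b\ \oplus^{q'}\ \odot^{\,s-q'}.$$
The symbol $\nu$ records whether the triple belongs to $E_t$ and whether the slot starts its layer. Call the position of $b$ the *centre*. Let $x$ be the concatenation of all slots. Its length $n$ and the positions of its centres depend only on $s$ and $h$.

Let $\Omega=\{0,1,\circ\}$. Define $y(u)\in\Omega^{2n}$ to have $u_t$ at position $2i$ whenever $i$ is a centre in layer $t$, and $\circ$ elsewhere. Let $\mathcal T$ be the union of three fixed transducers.

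1. The first writes all words whose length is in $[n,3n]\setminus\{2n\}$. It uses output lengths in $\{1,2\}$ with at least one 1, or in $\{2,3\}$ with at least one 3.
2. The second writes two letters per input symbol and produces all words of length $2n$ not of the form $y(u)$. It checks for a misplaced or missing $\circ$, or for different bits at two consecutive centres of one layer.
3. The third selects, in each layer $t$, one slot marked as belonging to $E_t$. In that slot it writes one letter for each $\ominus$ and three for each $\oplus$. For every other input symbol it writes two letters. The second letter at a selected centre must be $b$, and all other letters are arbitrary.

For the third transducer, let the *offset* after $i$ input symbols be the output length minus $2i$. Suppose that the offset is $r\in[0,s)$ before a selected slot $(q,b,q')$ with centre $i$. The letter $b$ is then written at position $2i+r-q$.

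Since $|r-q|<s$, this position of $y(u)$ holds a bit only if $r=q$. In that case the bit is $u_t$, and the offset after the slot is $q'$. The offset starts at 0 and must end at 0. Hence this transducer writes $y(u)$ exactly when the NFA accepts $u$.

Consequently, $\mathcal T(x)$ consists of all words of length between $n$ and $3n$, except the words $y(u)$ for rejected $u$. By Lemma 8, a membership query for $\mathrm{code}(y(u))$ is a membership query for $u$. Every other answer depends only on $s$ and $h$. It can be computed in polynomial time by parsing with the rule for any fixed NFA with $s$ states.

Run the supposed learner on ${\vdash}\,a^n\,{\dashv}$. For a hypothesis $H$, ask whether $u\mapsto H(\mathrm{code}(y(u)))$ agrees with the NFA on length $h$. Stop if it does, and otherwise return the encoded counterexample.

This learns NFAs at each given length in polynomial time. Running it for all lengths up to the example length bound, and replacing equivalence queries by sampling [4], gives polynomial prediction with membership queries. This contradicts [17]. □

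## 5. Discussion

Theorem 2 applies to the backgrounds of Theorems 3 and 4. Over these same backgrounds, every rule is learnable in polynomial time once the oracle reports the number of matches. Lemma 8 explains the difference. Alternative matches make almost every answer independent of the target, but they cannot hide the target from a count.

Lines 1–6 of Algorithm 2 use only the label alphabets and the bound $C$. The target language is therefore learned exactly, as the support of a weighted automaton, even when the background itself is unknown.

Three limitations remain.

- The proof needs a largest positive tree. It does not cover recursive backgrounds, and hence does not subsume the results of [1] under the PSI condition.
- Outside path programs, we convert the automaton into a rule by exhaustive search.
- The exponent 4 is independent of $\Gamma$, but the hidden constant grows very rapidly with $C$.

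## 6. Conclusions

We have shown that one positive example and $O(n^4)$ counting queries identify any rule over any non-recursive background program on ordered trees, whatever its facts and ports. Membership queries suffice for unambiguous rules. For ambiguous rules, exponentially many queries can be necessary even over a fixed pFOTS program with one fact for each predicate symbol.

It remains open whether Theorem 1 extends to recursive backgrounds, and whether the rule can always be recovered from the automaton in polynomial time.

## References

[1] T. Uchida, S. Matsumoto, T. Shoudai, Y. Suzuki, and T. Miyahara, "Exact learning of primitive formal systems defining labeled ordered tree languages via queries," IEICE Trans. Inf. & Syst., vol.E102-D, no.3, 2019.

[2] T. Uchida, T. Shoudai, and S. Miyano, "Parallel algorithms for refutation tree problem on formal graph systems," IEICE Trans. Inf. & Syst., vol.E78-D, no.2, pp.99–112, 1995.

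[3] Y. Suzuki, T. Shoudai, T. Uchida, and T. Miyahara, "An efficient pattern matching algorithm for ordered term tree patterns," IEICE Trans. Fundamentals, vol.E98-A, no.6, pp.1197–1211, 2015.

[4] D. Angluin, "Queries and concept learning," Machine Learning, vol.2, no.4, pp.319–342, 1988.

[5] S. Matsumoto, T. Uchida, T. Shoudai, Y. Suzuki, and T. Miyahara, "An efficient learning algorithm for regular pattern languages using one positive example and a linear number of membership queries," IEICE Trans. Inf. & Syst., vol.E103-D, no.3, 2020.

[6] B. Caulfield and S.A. Seshia, "Modularity in query-based concept learning," arXiv:1911.02714, 2019.

[7] M. Geilke and S. Zilles, "Polynomial-time algorithms for learning typed pattern languages," Proc. LATA 2012, Springer, 2012.

[8] T. Shoudai, S. Matsumoto, Y. Suzuki, and T. Uchida, "Distributional learning of graph languages generated by fixed-interface clause systems," arXiv:2604.26333, 2026.

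[9] A. Beimel, F. Bergadano, N.H. Bshouty, E. Kushilevitz, and S. Varricchio, "Learning functions represented as multiplicity automata," J. ACM, vol.47, no.3, pp.506–530, 2000.

[10] A. Habrard and J. Oncina, "Learning multiplicity tree automata," Proc. ICGI 2006, Springer, 2006.

[11] I. Marušić and J. Worrell, "Complexity of equivalence and learning for multiplicity tree automata," J. Machine Learning Research, vol.16, 2015.

[12] V. Arvind, P.S. Joglekar, and G. Rattan, "On the complexity of noncommutative polynomial factorization," arXiv:1501.00671, 2015.

[13] P.M. Cohn, Free Ideal Rings and Localization in General Rings, Cambridge University Press, 2006.

[14] V. Halava and T. Harju, "Undecidability of the equivalence of finite substitutions on regular language," RAIRO Theoretical Informatics and Applications, vol.33, no.2, pp.117–124, 1999.

[15] J. Karhumäki and L.P. Lisovik, "The equivalence problem of finite substitutions on $ab^*c$, with applications," Int. J. Foundations of Computer Science, vol.14, no.4, 2003.

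[16] S. Kiefer, A.S. Murawski, J. Ouaknine, B. Wachter, and J. Worrell, "On the complexity of equivalence and minimisation for Q-weighted automata," Logical Methods in Computer Science, vol.9, no.1, 2013.

[17] D. Angluin and M. Kharitonov, "When won't membership queries help?," J. Computer and System Sciences, vol.50, no.2, pp.336–355, 1995.
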